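# Transverse electric scattering on large objects: distribution of eigenvalues and size of the deflation space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain integral equation can be preconditioned by multiplying it with the operator of the reciprocal permittivity and then deflating the eigenvalues outside a certain circle. The number of these eigenvalues sets the memory cost, and it has so far been estimated by experiment. We compute its high-frequency asymptotics in two and three dimensions, for the continuous operator of a non-magnetic object and any circle larger than the deflation circle. The resulting closed formula holds for every homogeneous Lipschitz object, lossy or not. For lossless inhomogeneous Lipschitz objects whose contrast has a positive lower bound, it holds in measure with respect to the amplitude of the contrast. In the transverse electric case with positive permittivity, the formula gives fewer than $4\sqrt2\,\pi$ eigenvalues per square wavelength, however high the contrast. A weaker asymptotic bound, also independent of the contrast, holds for every uniformly positive bounded permittivity. For complex inhomogeneous permittivities the formula can fail.

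**Key words.** domain integral equation, TE scattering, regularizer, deflation, non-normal operators, Weyl law, perturbation determinant

**AMS subject classifications.** 78A45, 65F08, 47G10, 35P20

## 1. Introduction

The domain integral equation is a standard tool for scattering by penetrable objects. The radiation condition is built into it, and its operator can be applied with the FFT. Its weak point is the convergence of Krylov solvers when the object is large or has a high contrast. For the transverse electric (TE) case, Zouros and Budko [1] proposed a remedy in two stages. First, the operator $A$ of an object with relative permittivity $\varepsilon$ is multiplied by the regularizer $A_{\rm R}$, which is the operator for the permittivity $1/\varepsilon$. Then the eigenvalues of $A_{\rm R}A$ outside a circle of radius $R$, the deflation bound, are deflated.

Each deflated eigenvalue costs one stored vector, so their number decides how large an object fits into memory. The experiments in [1] suggest that this number is proportional to the area of the object in square wavelengths, as in Sifuentes' study of the scalar problem [2]. They also show that it hardly grows with $\varepsilon$. This is unexpected, because the number of propagating modes inside the object is proportional to $\varepsilon$. We ask whether there is a formula for the number of deflated eigenvalues, and whether their number per square wavelength stays bounded as the contrast increases.

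The main difficulty is non-normality. The high-frequency symbol has a non-integrable pole, and the skew-Hermitian part of the Green operator has a trace of the same order as the count we are after. In this situation a symbol can be misleading. For the one-dimensional Helmholtz kernel with the profile $\operatorname{sech}^2x$, the classical Pöschl–Teller solution gives the eigenvalues $k^2/[(n-ik)(n+1-ik)]$, $n\ge0$. They all lie in the unit disc, although the symbol $\operatorname{sech}^2x/(\xi^2-1)$ is unbounded.

The spectrum of the electromagnetic operator has been studied at fixed frequency [3, 4, 5], and its collocation matrices have been studied in the static limit [6]. For non-Hermitian Toeplitz matrices, Widom [7] obtained eigenvalue distributions from determinants. Tilli [8] showed that a bounded symbol gives the distribution if its range has empty interior and does not disconnect the plane. The perturbation theorems of [9, 10] allow variable coefficients, but they need a skew-Hermitian part of negligible trace norm. Weyl laws for general non-normal operators are known after a small random perturbation [11]. None of these results covers $A$ or $A_{\rm R}A$.

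In this paper we count the eigenvalues of $A_{\rm R}A$ with modulus greater than $r$, for any $r>R$. For a homogeneous Lipschitz cylinder with cross-section $D$ and $\varepsilon>1$, this number satisfies
$$
n(r)\sim\frac{\pi}{\lambda^2}\int_D\sqrt{\delta(\delta+4)}\,dx,\qquad \delta=\frac{(\varepsilon-1)^2}{\varepsilon\,(1+r)}<4,
$$
as the background wavelength $\lambda$ tends to zero. Theorem 6.1 gives the version for complex constant $\varepsilon$ and for three dimensions. For $\varepsilon=1+t\rho(x)$, with $\rho$ measurable and between two positive constants on $D$, the same formula holds in measure with respect to $t>0$ (Theorem 6.3). For every uniformly positive bounded $\varepsilon$, an integrated form of it holds as an upper bound (Theorem 6.2).

The asymptotic formulas rest on a Weyl law for $A$ itself, which holds for every such profile $\rho$ and every amplitude (Theorem 5.1). Energy conservation determines the size of a perturbation determinant in the half-plane that contains no eigenvalues. The jump of the permittivity at the boundary opens a gap on the real axis, and we carry this information through the gap into the half-plane that contains them. The further step to inhomogeneous $A_{\rm R}A$ uses plurisubharmonicity, as Christiansen [12] and Dinh and Vu [13] do for scattering resonances. All theorems concern the integral operator, not a discretization of it.

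## 2. Domain integral equation

We treat the TE case $d=2$ and the full Maxwell case $d=3$ together. The background is lossless, with wavenumber $k$ and wavelength $\lambda=2\pi/k$. The object is non-magnetic and occupies a bounded open set $D\subset\mathbb R^d$. Its relative permittivity $\varepsilon$ is measurable, independent of $k$, and equal to $1$ outside $D$. Both $\varepsilon$ and $1/\varepsilon$ are bounded. Put
$$
\chi=\varepsilon-1,\qquad \chi'=\varepsilon^{-1}-1,\qquad c=\chi+\chi'=-\chi\chi'=\frac{(\varepsilon-1)^2}{\varepsilon}.
$$
Let $g$ be the outgoing fundamental solution of $-\Delta-k^2$, and define the Green operator on $L^2(D)^d$ by $Tf=(k^2+\nabla\operatorname{div})(g*f)|_D$. The operators of [1] are
$$
A=I-T\chi,\qquad A_{\rm R}=I-T\chi',\qquad B=A_{\rm R}A=I-Tc+T\chi'T\chi. \tag{2.1}
$$
The magnetic component that is kept in [1] only adds the eigenvalue $1$, so we omit it. Eigenvalues are always counted with algebraic multiplicity, and $n(r)$ is the number of eigenvalues of $B$ with modulus greater than $r$.

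For a matrix function $m(\xi)$ write $\operatorname{Op}(m)=1_D\,m(-i\nabla/k)\,1_D$. With the projectors $Q=\xi\xi^{T}/|\xi|^2$ and $P=I-Q$, the Fourier transform gives
$$
T=\operatorname{Op}(-Q+sP),\qquad s(\xi)=\frac1{|\xi|^2-1-i0}. \tag{2.2}
$$
The imaginary part of $s$ is a positive measure on the unit sphere, so $\operatorname{Im}T\ge0$. Off the sphere, $s$ is real and takes no value in $(-1,0)$.

Replacing $T$ by $s$ in (2.1) gives the symbol of $B$ on the $d-1$ transverse polarizations:
$$
b(x,\xi)=1-c\,s(1+s)=1-\frac{c(x)}{(|\xi|-|\xi|^{-1})^2}. \tag{2.3}
$$
Accordingly, we use the measure $d\mu=(d-1)\,dx\,d\xi$ on $D\times\mathbb R^d$. For $r>1$, solving a quadratic inequality shows that $|b|>r$ exactly when $(|\xi|-|\xi|^{-1})^2<\delta$, where
$$
\delta(x,r)=\frac{|c|^2}{\operatorname{Re}c+\sqrt{(\operatorname{Re}c)^2+|c|^2(r^2-1)}} .
$$
We set $\delta=0$ where $c=0$. For $c\ge0$ this reduces to $\delta=c/(1+r)$. The set in question is the shell $q^{-1}<|\xi|<q$ with $q-q^{-1}=\sqrt\delta$. Hence
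$$
W(r):=\mu\{|b|>r\}=\int_D\Phi_d\big(\delta(x,r)\big)\,dx, \tag{2.4}
$$
where
$$
\Phi_2(\delta)=\pi\sqrt{\delta(\delta+4)},\qquad \Phi_3(\delta)=\frac{8\pi}{3}\sqrt\delta\,(\delta+3).
$$
Our question is whether $\lambda^d n(r)\to W(r)$ as $k\to\infty$.

## 3. Operator, symbol, and determinant

Fix $\Lambda\ge2$, let $0<\eta\le1/4$, and introduce
$$
T_*=\operatorname{Op}\big(-Q+1_{|\xi|>\Lambda}\,sP\big),\qquad
T_\eta=\operatorname{Op}\big(-Q+1_{||\xi|-1|>\eta}\,sP\big),\qquad S=T-T_\eta .
$$
The first two operators are self-adjoint, and $S$ carries the pole. The static operator $Q_D=\operatorname{Op}(Q)$ does not depend on $k$, and
$$
\|T_*+Q_D\|\le(\Lambda^2-1)^{-1},\qquad \|T_\eta\|\le\eta^{-1}. \tag{3.1}
$$

The trace norm of $S$ is too large to be useful. We measure a trace class operator $Z$ instead by $\ell(Z)=\sum_j\log(1+\sigma_j(Z))$, where $\sigma_j$ are the singular values. We shall use the inequalities
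$$
\begin{gathered}
\log|\det(I+Z)|\le\ell(Z)\le\|Z\|_1,\qquad \ell(VZV')\le\ell(\|V\|\,\|V'\|\,Z),\\
\ell(Z+Z')\le\ell(Z)+\ell(Z'),\qquad \ell(ZZ')\le\ell(Z)+\ell(Z').
\end{gathered} \tag{3.2}
$$
The inequality for sums is the Rotfel'd–Seiler–Simon inequality [16]. The others follow from the minimax principle and the inequalities of Weyl and Horn [15, Ch. II].

To estimate $\ell(S)$ we periodize the kernel, as in Vainikko's solver [17]. Let $e$ be the convolution kernel of $S$. Choose $\psi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $D-D$, and a cube that contains both $D$ and $\operatorname{supp}\psi$. Then $S$ is the compression to $D$ of the periodic convolution with $\psi e$. That convolution is block diagonal in the Fourier basis. Its $d\times d$ blocks, indexed by the points $\zeta$ of a fixed lattice, are
$$
\widehat{\psi e}(\zeta)=k\int_{|q-k|\le\eta k}\frac{\Psi(q)\,dq}{q-k-i0},\qquad
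\Psi(q)=\frac{k\,q^{d-1}}{(2\pi)^d(q+k)}\int_{|\omega|=1}\hat\psi(\zeta-q\omega)P(\omega)\,d\omega .
$$
Let $k\ge1/\eta$. The function $\hat\psi$ is a Schwartz function, and a ball of radius $t$ meets any sphere in area at most $Ct^{d-1}$. Therefore $\|\Psi(q)\|+\|\Psi'(q)\|\le C_N(1+|q-|\zeta||)^{-N}$ for every $N$.

Put $y=||\zeta|-k|$. We use the bounds on $\Psi$ and $\Psi'$ where $|q-k|\le1$. Elsewhere we use $1+y\le2|q-k|\,(1+|q-|\zeta||)$. This gives
$$
\|\widehat{\psi e}(\zeta)\|\le\frac{Ck}{1+y}\quad\text{for all }\zeta,\qquad
\|\widehat{\psi e}(\zeta)\|\le C_N\,k\,y^{-N}\quad\text{for }y\ge2\eta k .
$$
At most $C(k+j)^{d-1}$ lattice points satisfy $j-1\le y<j$. Summing over $j$, we see that $S$ is of trace class and that, for $a>0$,
$$
\ell(aS)\le Ck^d\int_0^{3\eta}\log(1+Ca/t)\,dt+C_\eta\,a , \tag{3.3}
$$
where $C$ is independent of $k$, $\eta$ and $a$. In particular, for each fixed $a$,
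$$
\lim_{\eta\to0}\ \limsup_{k\to\infty}\ \lambda^d\,\ell(aS/\eta)=0. \tag{3.4}
$$

The remaining part of $T$ can be handled by a symbol calculus that requires no smoothness in $x$. Say that a bounded family of operators $V_k$ has the symbol $v(x,\xi)$ if, for almost every $\xi$, the operators $e^{-ik\xi\cdot x}V_k\,e^{ik\xi\cdot x}$ converge strongly, together with their adjoints, to multiplication by $v(\cdot,\xi)$. A bounded multiplication operator is its own symbol. If $m$ is bounded and almost everywhere continuous, then $\operatorname{Op}(m)$ has the symbol $m$, since its conjugate is $1_D\,m(\xi-i\nabla/k)\,1_D$.

Symbols respect sums, products and adjoints. They also respect uniformly bounded inverses. Indeed, if $\|V_k^{-1}\|\le C$, then the strong limit is bounded below by $1/C$, so $\|v^{-1}\|\le C$ almost everywhere. It remains to apply the identity $V^{-1}-v^{-1}=V^{-1}(v-V)v^{-1}$ to the conjugated operators and their adjoints.

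Let $\Pi_\xi$ map $p\in\mathbb C^d$ to the function $e^{ik\xi\cdot x}p$ on $D$. For integrable $m$ we have $\operatorname{Op}(m)=\lambda^{-d}\int\Pi_\xi\, m(\xi)\,\Pi_\xi^*\,d\xi$. This formula and dominated convergence give
$$
\|\operatorname{Op}(m)\|_1\le C_m k^d,\qquad
\lambda^d\operatorname{tr}\big(V_k\operatorname{Op}(m)\big)\to\int_D\!\int\operatorname{tr}(vm)\,d\xi\,dx . \tag{3.5}
$$
Thus $T-T_*$ is of trace class. Letting $\Lambda\to\infty$ in (3.1) shows that $T+Q_D$ is compact.

Now consider an operator polynomial with bounded scalar coefficients $a_i(x)$, together with its scalar counterpart:
$$
F(T)=a_0+Ta_1+Ta_2Ta_3,\qquad F(x,s)=a_0+a_1s+a_2a_3s^2 .
$$
Assume that $\|a_i\|_\infty\le C_0$ and that $\|F(T_*)^{-1}\|\le C_0$ for all $k$. The rule for inverses then gives $|F(x,0)|\ge1/C_0$. We wish to compare
$$
u_k=\lambda^d\log\big|\det\big(F(T)F(T_*)^{-1}\big)\big|
\qquad\text{and}\qquad
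u=\int_{|\xi|<\Lambda}\log\left|\frac{F(x,s(\xi))}{F(x,0)}\right|d\mu . \tag{3.6}
$$
Write $F(T)F(T_*)^{-1}=I+X+Z$, where $I+X=F(T_\eta)F(T_*)^{-1}$. We have
$$
F(T)-F(T_\eta)=Sa_1+Sa_2T_\eta a_3+T_\eta a_2Sa_3+Sa_2Sa_3 .
$$
By (3.1) and (3.2), it follows that
$$
\ell\big((F(T)-F(T_\eta))V\big)\le5\,\ell(CaS/\eta)\qquad\text{whenever } a\ge\max(1,\|V\|). \tag{3.7}
$$
Taking $\eta=1/4$ and using (3.3) and (3.5), we obtain $u_k\le\lambda^d(\|X\|_1+\ell(Z))\le C$ for $k\ge4$.

For a sharp upper bound we raise the small singular values, a device familiar from [11]. Let $0<\tau<1$ and $G=\max(|I+X|,\tau)$. Then $(I+X)G^{-1}$ is a contraction. By the minimax principle, the $j$th largest singular value of $(I+X+Z)G^{-1}$ is at most $1+\sigma_j(Z)/\tau$. Hence
$$
\log|\det(I+X+Z)|\le\operatorname{tr}\log G+\ell(Z/\tau). \tag{3.8}
$$

Fix $\eta$ and let $\Xi_\eta=\{|\xi|<\Lambda,\ ||\xi|-1|>\eta\}$. The symbol of $I+X$ is $Q+P\,F(x,s)/F(x,0)$ on $\Xi_\eta$ and the identity elsewhere. The self-adjoint operator $Y=|I+X|^2-I$ is a sum of products, each of which contains the factor $T_\eta-T_*=\operatorname{Op}(1_{\Xi_\eta}sP)$. Thus $\|Y\|=O(1)$ and $\|Y\|_1=O(k^d)$, and (3.5) gives the limit of $\lambda^d\operatorname{tr}Y^j$ for every $j\ge1$. We can write $\log G=Yh(Y)$ with $h$ continuous. Approximating $h$ uniformly by polynomials, we find
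$$
\lambda^d\operatorname{tr}\log G\to\int_{D\times\Xi_\eta}\log\max\left(\left|\frac{F(x,s)}{F(x,0)}\right|,\tau\right)d\mu . \tag{3.9}
$$
Multiply (3.8) by $\lambda^d$ and let $k\to\infty$, then $\eta\to0$, and then $\tau\to0$. The last term disappears by (3.4) and (3.7). Since $\log(1+|s|)$ is locally integrable, the result is $\limsup u_k\le u$.

Suppose finally that $F(T)^{-1}$ and $F(T_\eta)^{-1}$ are bounded uniformly in $k$ and $\eta$. Then $G=|I+X|$ for all small $\tau$, so (3.9) gives the limit of $\lambda^d\log|\det(I+X)|$. Both $F(T)F(T_\eta)^{-1}$ and its inverse have the form $I+(F(T)-F(T_\eta))V$ with $V$ uniformly bounded. By (3.7), the logarithm of $|\det(F(T)F(T_\eta)^{-1})|$ is at most $5\ell(CS/\eta)$ in absolute value, and this is negligible by (3.4). We have proved the following.

**Lemma 3.1.** *Let $\|a_i\|_\infty\le C_0$ and $\|F(T_*)^{-1}\|\le C_0$ for all $k$. Then $u_k\le C(D,\Lambda,C_0)$ for $k\ge4$, and $\limsup_{k\to\infty} u_k\le u$. If, in addition, $F(T)^{-1}$ and $F(T_\eta)^{-1}$ are bounded uniformly in $k$ and $\eta$, then $u_k\to u$.*

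## 4. Static spectrum and deflation bound

By (3.1), the hypothesis on $F(T_*)$ holds for large $\Lambda$ as soon as $F(-Q_D)$ is invertible. We therefore need two facts about static operators. In this section $Q$ also denotes the orthogonal projector of $L^2(\mathbb R^d)^d$ onto the subspace $\mathcal G$ of gradient fields.

The first fact concerns a real permittivity with $0<\varepsilon_-\le\varepsilon\le\varepsilon_+$ on all of $\mathbb R^d$. Let $B_0=(I+Q_D\chi')(I+Q_D\chi)$ and $N=Q(c+\chi'Q\chi)$. Since $N=QN=N1_D$, the operators $1_DN1_D=B_0-I$ and $QNQ$ have the same nonzero spectrum. On $\mathcal G$ we have
$$
I+QNQ=\mathcal E'\mathcal E,\qquad \mathcal E=Q\varepsilon Q,\quad \mathcal E'=Q\varepsilon^{-1}Q .
$$
This product is similar to $\mathcal E^{1/2}\mathcal E'\mathcal E^{1/2}$, to which the usual proof of the operator Kantorovich inequality [18] applies. For $f\in\mathcal G$ and $h=\mathcal E^{-1}f$, the Cauchy–Schwarz inequality gives $\langle f,h\rangle^2\le\langle\mathcal E'f,f\rangle\langle f,h\rangle$. Thus $\mathcal E'\ge\mathcal E^{-1}$. Also $\varepsilon^{-1}\le(\varepsilon_++\varepsilon_--\varepsilon)/(\varepsilon_+\varepsilon_-)$ pointwise. Consequently,
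$$
I\le\mathcal E^{1/2}\mathcal E'\mathcal E^{1/2}\le\frac{\mathcal E(\varepsilon_++\varepsilon_--\mathcal E)}{\varepsilon_+\varepsilon_-}\le R\,I,
\qquad R=\frac{(\varepsilon_++\varepsilon_-)^2}{4\varepsilon_+\varepsilon_-}. \tag{4.1}
$$
The spectrum of $B_0$, and with it the essential spectrum of $B$, therefore lies in $[1,R]$.

If $\varepsilon\ge1$ we may take $\varepsilon_-=1$. Then $R$ is exactly the deflation bound of [1], where it was inferred for inhomogeneous objects from computed spectra. Since $\varepsilon_-\le1\le\varepsilon_+$, we always have $0\le c\le4(R-1)$. Hence
$$
\delta(x,r)<4R/r. \tag{4.2}
$$

The second fact is a gap in the spectrum of $Q_D$ when $D$ is Lipschitz. It is a form of the known solvability of electrostatic problems with extreme negative contrast [19]. Let $J$ and $J'$ restrict fields in $\mathcal G$ to $D$ and to $\mathbb R^d\setminus\overline D$. By the Sobolev extension theorem, their ranges consist of all square integrable gradients on these sets, and are therefore closed. So $0$ is not an accumulation point of the spectrum of $J^*J$ or of $J'^*J'$. Since $Q_D=JJ^*$ and $J^*J+J'^*J'=I$, there is $\gamma\in(0,1/2)$ such that
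$$
\operatorname{spec}Q_D\subset\{0\}\cup[\gamma,1-\gamma]\cup\{1\}. \tag{4.3}
$$

## 5. Distribution of eigenvalues

Let $L(T)$ be a polynomial as in Section 3, with eigenvalues $z_j$. We say that it *obeys the Weyl law off a compact set* $\Gamma\subset\mathbb C$ if
$$
\lambda^d\sum_j\varphi(z_j)\to\int\varphi\big(L(x,s(\xi))\big)\,d\mu\qquad(k\to\infty) \tag{5.1}
$$
for every $\varphi$ that is continuous on the Riemann sphere and vanishes near $\Gamma$. The value $\varphi(\infty)$ need not be zero, so the largest eigenvalues are included.

Suppose that $\Gamma$ is real and contains both the spectrum of $L(-Q_D)$ and the values $L(x,0)$. For $\kappa>0$ the set
$$
\Omega=\{z:\operatorname{dist}(z,\Gamma)>\kappa\}\cup\{\infty\} \tag{5.2}
$$
is connected. For every sufficiently large $\Lambda$, the resolvent of $L(T_*)$ is bounded on $\Omega$ uniformly in $k$, and $L(x,s(\xi))\notin\Omega$ for $|\xi|\ge\Lambda$. We apply Lemma 3.1 to $F=L-z$, dividing by $-z$ near infinity.

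The determinant in (3.6) is then holomorphic in $\Omega$ and equals $1$ at infinity. Its zeros are the eigenvalues of $L(T)$, with their algebraic multiplicities [15, Ch. IV, §3]. So the functions $u_k(z)$ are subharmonic and uniformly bounded above, and $\Delta u_k/2\pi$ puts the mass $\lambda^d$ at each eigenvalue. Similarly, $\Delta u/2\pi$ is the image of $\mu$ under $L(x,s(\xi))$, restricted to $\Omega$. It follows that
$$
u_k\to u\ \text{ in }L^1_{\rm loc}(\Omega)\quad\Longrightarrow\quad\text{(5.1) holds for all }\varphi\in C_c(\Omega). \tag{5.3}
$$

To establish such convergence we use the compactness theorem for subharmonic functions [20, Theorem 4.1.9]. It concerns a sequence of subharmonic functions on a connected open set that is locally uniformly bounded above. Either the sequence tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. The upper limit of that subsequence is at most $v$ everywhere, and equals $v$ almost everywhere.

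Let $v_k$ be such a sequence. Suppose that $\limsup v_k\le h$ on a connected open subset $U$, where $h$ is harmonic on $U$. Suppose also that
$$
\int(v_k-h)\,d\nu\to0 \tag{5.4}
$$
for some nonzero finite positive measure $\nu$ with compact support in $U$. Then no subsequence tends to $-\infty$. Any limit $v$ satisfies $v\le h$ on $U$, and Fatou's lemma gives $\int(v-h)\,d\nu\ge0$. So $v-h$ attains its maximum $0$ in $U$, and the maximum principle gives $v=h$ on $U$. Thus $v_k\to h$ in $L^1_{\rm loc}(U)$. If the complement of $U$ has measure zero, the convergence holds in $L^1_{\rm loc}$ of the whole domain. We call this the *continuation principle*.

Now let $D$ be Lipschitz, and let $\rho$ be measurable with $0<\rho_-\le\rho\le\rho_+$ on $D$. Consider
$$
L^{(0)}(T)=T\rho,\qquad L^{(1)}(T)=(T+I)\rho .
$$
The nonzero spectrum of $Q_D\rho$ is that of $Q_D^{1/2}\rho\,Q_D^{1/2}$, and this operator lies between $\rho_-Q_D$ and $\rho_+Q_D$. The same is true with $I-Q_D$ in place of $Q_D$. By (4.3), we may therefore take
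$$
\Gamma^{(1)}=\{0\}\cup[\gamma\rho_-,\rho_+],\qquad \Gamma^{(0)}=-\Gamma^{(1)} .
$$
The interval $\mathcal I^{(0)}=(-\gamma\rho_-,0)$ meets neither $\Gamma^{(0)}$ nor the range of $s\rho$. Likewise, $\mathcal I^{(1)}=(0,\gamma\rho_-)$ meets neither $\Gamma^{(1)}$ nor the range of $(s+1)\rho$. These gaps correspond to large negative permittivities, for which no wave enters the object.

In either case take $\kappa<\gamma\rho_-/2$ and put $U=\Omega\cap\big((\mathbb C\setminus\mathbb R)\cup\mathcal I\big)$. This open set has full measure in $\Omega$, and $u$ is harmonic on it. It is connected, because the gap joins its upper and lower halves.

Let $\operatorname{Im}z<0$. Conjugating by $\rho^{1/2}$ and using $\operatorname{Im}T\ge0$ and $\operatorname{Im}T_\eta=0$, we obtain
$$
\|(L(T)-z)^{-1}\|,\ \|(L(T_\eta)-z)^{-1}\|\le\frac{\sqrt{\rho_+/\rho_-}}{|\operatorname{Im}z|}.
$$
By the last part of Lemma 3.1, $u_k(z)\to u(z)$ at every such point of $U$. This is (5.4) with a point mass. The continuation principle now gives, for all large $\Lambda$,
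$$
u_k^{(i)}\to u^{(i)}\quad\text{in }L^1_{\rm loc}(\Omega^{(i)}),\qquad i=0,1. \tag{5.5}
$$
Since $\kappa$ can be arbitrarily small, (5.3) yields the distribution of the eigenvalues.

**Theorem 5.1.** *Let $D$ be a bounded Lipschitz open set, and let $\rho$ be measurable with $0<\rho_-\le\rho\le\rho_+$ on $D$. Then $T\rho$ obeys the Weyl law off $[-\rho_+,0]$. Equivalently, if $\chi=\alpha\rho$ with a complex constant $\alpha\ne0$, then $A$ obeys the Weyl law off the segment $[1,1+\alpha\rho_+]$.*

In particular, only $o(k^d)$ eigenvalues of $T\rho$ lie farther than a fixed distance from the real axis. This is so even though the trace of $\operatorname{Im}T$ is a positive multiple of $k^d$.

## 6. Deflation

We begin with a homogeneous object. Here $B=p(T)$ with $p(s)=1-cs(1+s)$, and $p$ maps $[-1,0]$ onto the straight segment $[1,1+c/4]$. By the spectral mapping theorem, the multiplicity of an eigenvalue $z$ of $B$ off this segment is the sum of the multiplicities of the roots of $p(s)=z$ as eigenvalues of $T$. We may therefore apply Theorem 5.1 with $\rho=1$ to the test function $\varphi\circ p$. Since $\mu\{|b|=r\}=0$ for $r>1$, the indicator of $\{|z|>r\}$ can be approximated from above and below by continuous functions. This gives the required count.

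**Theorem 6.1.** *Let $D$ be a bounded Lipschitz open set, and let $\varepsilon\in\mathbb C\setminus\{0,1\}$ be constant on $D$. Then $B$ obeys the Weyl law off the segment $[1,(1+\varepsilon)^2/(4\varepsilon)]$. With $W$ given by (2.4),*
$$
\lim_{k\to\infty}\lambda^d\,n(r)=W(r)\qquad\text{for every }\ r>R=\max\Big(1,\frac{|1+\varepsilon|^2}{4|\varepsilon|}\Big).
$$

For any positive permittivity, constant or not, (4.2) shows that for $r\ge R$
$$
W(r)<4\sqrt2\,\pi\,|D|\quad(d=2),\qquad W(r)<\tfrac{112\pi}{3}\,|D|\quad(d=3). \tag{6.1}
$$
Both constants are approached by homogeneous objects with $r=R$ and $\varepsilon\to\infty$. This explains the weak dependence on the permittivity seen in [1]: the symbol (2.3) and the deflation bound grow at the same rate.

The theorem also shows what deflation leaves behind. For $d=2$ and constant $\varepsilon>1$, the number of eigenvalues with negative real part is asymptotic to $\Phi_2(c)|D|/\lambda^2=\pi(\varepsilon-\varepsilon^{-1})|D|/\lambda^2$. Deflating outside a circle of radius $r>R$ thus removes only a fraction $O(1/\varepsilon)$ of them in the high-frequency limit.

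For an inhomogeneous object, $A_{\rm R}$ and $A$ need not commute, and spectral mapping is not available. An upper bound is nevertheless easy to obtain. Let $\varepsilon$ be positive, take $\Gamma=[1,R]$ from (4.1), and let $r>R$ and $\kappa<r-R$. Jensen's formula in the variable $1/z$ reads
$$
\lambda^d\sum_j\log^+\frac{|z_j|}{r}=\frac1{2\pi}\int_0^{2\pi}u_k(re^{i\phi})\,d\phi .
$$
By Lemma 3.1 and Fatou's lemma, the upper limit of the right side is at most the mean of $u$ over the same circle. That mean is $\int\log^+(|b|/r)\,d\mu=\int_r^\infty W(q)\,dq/q$. By (4.2), it does not exceed $|D|\int_0^4\Phi_d(\delta)\,d\delta/\delta$. Evaluating this integral gives a bound that requires neither a jump nor a regular boundary.

**Theorem 6.2.** *Let $D$ be any bounded open set, let $0<\varepsilon_-\le\varepsilon\le\varepsilon_+$ on $\mathbb R^d$, and let $r>R$ with $R$ as in (4.1). Then the eigenvalues of $B$ satisfy*
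$$
\limsup_{k\to\infty}\ \lambda^d\sum_j\log^+\frac{|z_j|}{r}\le\int_r^\infty W(q)\,\frac{dq}{q}\le C_d\,|D|,
$$
*where $C_2=4\pi\big(\sqrt2+\log(1+\sqrt2)\big)<29$ and $C_3=416\pi/9$. In particular, $\limsup\lambda^d n(\theta r)\le C_d|D|/\log\theta$ for every $\theta>1$.*

To recover equality, we use the factorization of $B-z$ at $z=0$. This point lies in the range of the symbol $b$, so it cannot serve directly in (5.4). We move the range away from it by making the amplitude of the contrast complex.

Let $D$ and $\rho$ be as in Theorem 5.1, and put $\varepsilon=1+t\rho$ on $D$. For $t>0$, let $R_t$ be given by (4.1) with $\varepsilon_-=1$ and $\varepsilon_+=1+t\rho_+$. Fix $t_0>0$ and $\kappa<1/2$, and define $\Omega$ by (5.2) with $\Gamma=[1,R_{t_0}]$. Choose a small complex disc $\mathcal T$ centered at $t_0$, and a large $\Lambda$, with the following properties:

- $|\arg t|<1/20$ on $\mathcal T$, and $|R_t-R_{t_0}|<\kappa$ for real $t\in\mathcal T$.
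- The conditions on $\Lambda$ stated after (5.2) hold for $B$, uniformly in $t\in\mathcal T$.
- The convergence (5.5) holds on domains that contain $1/t$ and $-1/t$, respectively, for all $t\in\mathcal T$.

The determinant (3.6) for $F=B-z$ is then holomorphic in $(t,z)\in\mathcal T\times\Omega$. Hence $u_k(t,z)$ is subharmonic in each variable and also as a function of four real variables. We have
$$
A=-t\,\big(T\rho-t^{-1}\big),\qquad A_{\rm R}=t\,\big((T+I)\rho+t^{-1}\big)(1+t\rho)^{-1},
$$
and the same identities hold with $T_*$ or $s$ in place of $T$. Determinants are multiplicative and invariant under similarity. Therefore, by (5.5),
$$
u_k(t,0)=u_k^{(0)}(1/t)+u_k^{(1)}(-1/t)\ \to\ u(t,0)\quad\text{in }L^1_{\rm loc}(\mathcal T). \tag{6.2}
$$

Next consider the open set
$$
U=\big\{(t,z):\ t\in\mathcal T,\ |z|<\tfrac12,\ \arg(1-z)<\min(\arg t,\,2\arg t)\big\}.
$$
For each $t$, its section is convex and contains the closed disc $K$ of radius $1/20$ centered at $i/4$. So $U$ is connected. The argument of $c=t^2\rho^2/(1+t\rho)$ lies between $\arg t$ and $2\arg t$, and $s(1+s)\ge0$. By (2.3), $|b-z|$ is therefore comparable to $1+s(1+s)$, locally uniformly on $U$. It follows that $u$ is harmonic on $U$, both jointly and in each variable. Moreover, $U$ contains $(t,0)$ for every $t\in\mathcal T$ with $\operatorname{Im}t>0$.

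Take any sequence $k\to\infty$. By (6.2), a subsequence satisfies $u_k(t_1,0)\to u(t_1,0)$ at some $t_1\in\mathcal T$ with $\operatorname{Im}t_1>0$. Along this subsequence the continuation principle gives $u_k\to u$ in $L^1_{\rm loc}(U)$. Hence the subharmonic functions
$$
v_k(t)=\int_K(u_k-u)(t,z)\,d^2z
$$
tend to zero in $L^1_{\rm loc}(\mathcal T)$.

We must now return to real $t$. Let $I_0\subset\mathcal T$ be a compact real interval, and let $\psi\in C_c^\infty(\mathcal T)$ be nonnegative and equal to $1$ near $I_0$. The positive measures $\psi\,\Delta v_k$ have total mass $\int v_k\,\Delta\psi$, which tends to zero. Near $I_0$, the Riesz decomposition expresses $v_k$ as the logarithmic potential of this measure plus a harmonic function.

The potentials tend to zero in $L^1_{\rm loc}(\mathbb C)$ and also in $L^1(I_0)$, because the logarithm is locally integrable on lines as well as in the plane. The harmonic parts then tend to zero in $L^1$ near $I_0$, and hence uniformly on $I_0$. Thus $v_k\to0$ in $L^1(I_0)$. Along a further subsequence, $v_k(t)\to0$ for almost every real $t\in\mathcal T$.

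Fix such a $t$. Then $b\le1$, so $u(t,\cdot)$ is harmonic on $(\Omega\cap\mathbb C)\setminus(-\infty,1]$. This set is connected and has full measure in $\Omega$. The relation $v_k(t)\to0$ is (5.4) for the area measure on $K$. The continuation principle and (5.3) give (5.1) for all test functions that vanish within distance $3\kappa$ of $[1,R_t]$.

For each $\kappa=1/3,1/4,\dots$, countably many discs $\mathcal T$ cover the positive axis, so a diagonal argument gives one subsequence for all of them. The count $n(r)$ is lower semicontinuous in $t$, and therefore measurable, as long as $r>R_t$. Finally, a family converges in measure on a bounded interval if every sequence from it has a subsequence that converges almost everywhere to the same limit. We arrive at the following result.

**Theorem 6.3.** *Let $D$ and $\rho$ be as in Theorem 5.1, and let $\varepsilon=1+t\rho$ on $D$. Every sequence $k\to\infty$ has a subsequence along which, for almost every $t>0$, the operator $B$ obeys the Weyl law off $[1,R_t]$. Consequently, for any $\bar t>0$ and $r>R_{\bar t}$,*
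$$
\lambda^d\,n(r)\to W(r)\qquad(k\to\infty)
$$
*in Lebesgue measure with respect to $t\in(0,\bar t\,]$.*

The formula cannot be extended to all inhomogeneous objects, as a rotation argument of Christiansen [14] shows. Let $D$ be the unit disc, and let
$$
\varepsilon=\varepsilon_0+\alpha(x_1+ix_2)\ \text{ on }D,\qquad |\alpha|<\alpha_0<\operatorname{Im}\varepsilon_0 .
$$
This is a passive medium. For $|z|>r_0$, with $r_0$ independent of $k$ and $\alpha$, the determinant (3.6) for $F=B-z$ is holomorphic in $\alpha$. Rotations commute with $T$ and $T_*$ and multiply $\alpha$ by an arbitrary phase. The determinant is therefore independent of $\alpha$, and for $r>r_0$ the count $n(r)$ is that of the homogeneous disc.

On the other hand, $W(r)\sim2\pi r^{-1/2}\int_D|c|^{1/2}dx$ as $r\to\infty$. For $\alpha\ne0$, the function $c$ is a nonconstant holomorphic function of $x_1+ix_2$, so the mean of $|c|^{1/2}$ strictly exceeds its value at the center. By Theorem 6.1, $\lim\lambda^2n(r)<W(r)$ for all large $r$.

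Table 1 compares the limiting value $W(R)/\lambda^2$ with the numbers of deflated eigenvalues reported in [1].

**Table 1.** *Predicted and reported size of the deflation space for square cylinders of side $a$.*

| $\varepsilon$ | $a/\lambda$ | $R$ | $W(R)/\lambda^2$ | Reported in [1] |
|---|---|---|---|---|
| $10$ | 1 | 3.03 | 10.9 | 13 |
| $16$ | 1 | 4.52 | 12.8 | 14 |
| $20$ | 1 | 5.51 | 13.6 | 17 |
| $-16+1.5i$ | 1 | 3.54 | 28.0 | 30 |
| $10+5\sin(4\pi x_1/a)\sin(4\pi x_2/a)$ | 4 | 4.27 | 146 | 180 |

The formula has no fitted parameter and is low by 7 to 20 percent, although most of these objects are only one wavelength across. The comparison is an illustration only. The reported numbers come from collocation matrices, the last one by extrapolation, and Theorem 6.3 makes no claim about an individual amplitude.

## 7. Conclusions

For homogeneous Lipschitz objects, the number of eigenvalues of the regularized operator beyond any radius $r>R$ is asymptotic to $W(r)/\lambda^d$. For lossless Lipschitz objects whose contrast has a positive lower bound, the same is true in measure with respect to the amplitude. With positive permittivity, the TE formula gives fewer than $18$ deflated vectors per square wavelength at any contrast. The deflation bound itself is a Kantorovich constant, and it bounds the essential spectrum for every uniformly positive bounded profile.

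Several questions remain open. We have no remainder estimate, and we do not know whether exceptional amplitudes actually occur in Theorem 6.3. When the contrast tends to zero at the boundary, the gap of Section 5 closes and we obtain only the upper bound of Theorem 6.2. Collocation matrices with a fixed number of points per wavelength would also need a further argument, because the dense line segments observed in [1] fill that gap.

## References

1. G. P. Zouros and N. V. Budko, *Transverse electric scattering on inhomogeneous objects: spectrum of integral operator and preconditioning*, SIAM J. Sci. Comput. 34 (2012); arXiv:1104.4263.
2. J. Sifuentes, *Preconditioned Iterative Methods for Inhomogeneous Acoustic Scattering Applications*, Ph.D. thesis, Rice University, 2010.
3. N. V. Budko and A. B. Samokhin, *Spectrum of the volume integral operator of electromagnetic scattering*, SIAM J. Sci. Comput. 28 (2006).
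4. M. Costabel, E. Darrigrand, and H. Sakly, *Volume integral equations for electromagnetic scattering in two dimensions*, arXiv:1505.05429.
5. Y. Zhou, *Spectral structure of electromagnetic scattering on arbitrarily shaped dielectrics*, arXiv:0911.4540.
6. M. Costabel, M. Dauge, and K. Nedaiasl, *Stability analysis of a simple discretization method for a class of strongly singular integral equations*, arXiv:2302.13159.
7. H. Widom, *Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index*, Oper. Theory Adv. Appl. 48 (1990).
8. P. Tilli, *Some results on complex Toeplitz eigenvalues*, J. Math. Anal. Appl. 239 (1999).
9. L. Golinskii and S. Serra-Capizzano, *The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences*, J. Approx. Theory 144 (2007).
10. G. Barbarino and S. Serra-Capizzano, *Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations*, Numer. Linear Algebra Appl. 27 (2020).
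11. J. Sjöstrand, *Spectral properties of non-self-adjoint operators*, arXiv:1002.4844.
12. T. Christiansen, *Several complex variables and the distribution of resonances in potential scattering*, Comm. Math. Phys. 259 (2005).
13. T.-C. Dinh and D.-V. Vu, *Asymptotic number of scattering resonances for generic Schrödinger operators*, arXiv:1207.4273.
14. T. Christiansen, *Schrödinger operators with complex-valued potentials and no resonances*, Duke Math. J. 133 (2006).
15. I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.
16. E. Seiler and B. Simon, *An inequality among determinants*, Proc. Natl. Acad. Sci. USA 72 (1975).
17. G. Vainikko, *Fast solvers of the Lippmann–Schwinger equation*, in Direct and Inverse Problems of Mathematical Physics, Kluwer, 2000.
18. A. W. Marshall and I. Olkin, *Matrix versions of the Cauchy and Kantorovich inequalities*, Aequationes Math. 40 (1990).
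19. A.-S. Bonnet-Ben Dhia, L. Chesnel, and P. Ciarlet Jr., *T-coercivity for scalar interface problems between dielectrics and metamaterials*, ESAIM Math. Model. Numer. Anal. 46 (2012).
20. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
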